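# The attainable accuracy of likelihood bounds in weakly coupled belief networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network has *coupling* $\epsilon$ if every weight, and the sum of the squared weights at every node, is at most $\epsilon$ in magnitude. Noisy-OR weights are measured relative to the leak. For two-level sigmoid and noisy-OR networks with $N$ nodes, we correct the variational upper bound of Jaakkola and Jordan to every order $k\le 1/(C\epsilon)$. Order $k$ takes deterministic time $N^{O(k)}$ and gives upper and lower bounds on the log-likelihood that differ by at most $N(Ck\epsilon)^k$. For small fixed $\epsilon$ this attains an error of $e^{-c/\epsilon}$ per node in polynomial time, and we prove that an error of $e^{-C/\epsilon}$ per node is NP-hard to attain. The bounds extend to sigmoid networks of any depth at an extra cost $N^{O(r)}$, where $r$ counts the eigenvalues above 3 of the symmetrized weight matrix among the hidden nodes.

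## 1 INTRODUCTION

Approximating the probability $P$ of the evidence in a belief network is NP-hard in general (Dagum & Luby, 1993). For dense networks, Jaakkola and Jordan (1996) proposed to enclose $P$ between a mean field lower bound (Saul et al., 1996) and an upper bound obtained from convex duality. They assessed the interval numerically. For $n$ by $n$ sigmoid networks with weights of size $\sigma$, its relative width appeared to depend only on $\sigma\sqrt n$. They left open how narrow an efficiently computed interval can be, and how to obtain deterministic upper bounds beyond two levels.

We answer the first question for weak coupling, up to a constant in the exponent. We say that a family of edge weights has *coupling* $\epsilon$ if each weight has magnitude at most $\epsilon$ and the squares of the weights at each node sum to at most $\epsilon$. In the experiments just mentioned $\epsilon\approx\sigma^2n$. The biases and the evidence are unrestricted. For two-level sigmoid networks, and for two-level noisy-OR networks with weights measured relative to the leak, our results give the following picture.

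| Coupling | Error in $\log P$ | Complexity |
|---|---|---|
| small fixed $\epsilon$ | $Ne^{-c/\epsilon}$ | deterministic polynomial time |
| small fixed $\epsilon$ | $Ne^{-C/\epsilon}$ | NP-hard |
| $c/\log N$ | $1/N$ | deterministic time $N^{O(\log N)}$ |
| $C/\log N$ | $N^{c}$ | NP-hard |
| $N^{-\delta}$, fixed $\delta>0$ | $N^{-a}$, any fixed $a$ | deterministic polynomial time |

Here $c$ and $C$ are small and large absolute constants. As for the second question, the algorithms apply to sigmoid networks of any depth, at a cost exponential in the number of large positive eigenvalues of the interaction among hidden nodes.

The closest guarantees for belief networks are those of Kearns and Saul (1998) and Ng and Jordan (1999), which concern weights of order $1/N$. Our hypothesis permits weights of order $1/\sqrt N$ with arbitrary signs. The absolute row sums and the operator norm of the weight matrix can then be of order $\sqrt N$. This is outside the range of the usual zero-freeness conditions (Barvinok, 2016) and of sampling results for bounded Hessians (Anari et al., 2024).

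More is known for pairwise models. Convex hierarchies give an error of order $(\epsilon/k)^{1/3}$ per spin in time $N^{O(k)}$ (Jain et al., 2019). Yi (2026) gives a deterministic approximation scheme for zero-field Ising models with diffuse couplings. Koehler et al. (2022), Mikulincer and Sohn (2025) and Guo et al. (2026) give randomized algorithms that tolerate large negative eigenvalues under various conditions.

Our corrections are the terms of the loop expansion of statistical physics, taken around the variational upper bound. Formal expansions of this kind are classical (Plefka, 1982; Shun & McCullagh, 1995) and have been tried in belief networks (Bhattacharyya & Keerthi, 2001). The first correction resembles the Gaussian formula of Barvinok and Hartigan (2010), and remainders for continuous integrals are studied by Katsevich and Katsevich (2026). Our contribution is a worst-case remainder for the discrete sum, proportional to the number of hidden nodes, and a proof that its best order is essentially optimal.

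Section 2 develops the bounds for sigmoid networks, and section 3 carries them over to noisy-OR networks. Section 4 proves hardness, and section 5 discusses what remains open. Supporting derivations are in the appendices.

## 2 SIGMOID BELIEF NETWORKS

Let $g(z)=1/(1+e^{-z})$ and $s(z)=\log(1+e^z)$, so that $s'=g$ and $s''=g(1-g)$. A sigmoid network is a directed acyclic graph on binary variables $S_1,\dots,S_N$ with

$$P(S_i\mid \mathrm{pa}[i])=e^{S_iz_i-s(z_i)},\qquad z_i=\theta_{i0}+\sum_j\theta_{ij}S_j. \tag{1}$$

Its coupling is that of the edge weights $\theta_{ij}$. Unobserved nodes with no observed descendant can be deleted. We call the remaining $n\ge1$ unobserved nodes *hidden*.

For hidden $j,j'$ put $Q_{jj'}=\theta_{jj'}+\theta_{j'j}$, and let $r$ be the number of eigenvalues of $Q$ greater than 3. In a two-level network $Q=0$ and $r=0$. Running times assume $N\geq2$ and omit a factor polynomial in the length of the input.

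**Theorem 1.** *There is an absolute constant $C$ with the following property. Given a sigmoid network with coupling $\epsilon$, any evidence, and an integer $k\ge1$ with $Ck\epsilon\le1$, one can compute an interval of length at most $n(Ck\epsilon)^k$ that contains $\log P$, in deterministic time $N^{O(k+r)}$.*

The three algorithmic rows of the table follow by taking $k=\lfloor 1/(eC\epsilon)\rfloor$, $k=\lceil2\log N\rceil$, and a large constant $k$, respectively.

The proof rests on the identity $x^2=x$ for a binary variable. It implies that the logarithm of the sum over hidden variables satisfies $f''=f'(1-f')$ as a function of the field on any one of them. We construct an explicit function that satisfies this equation with small relative error, uniformly over all fields. Integrating the equation shows that the function nearly obeys the exact rule for eliminating a node. That rule does not amplify errors, so the errors of successive eliminations merely add.

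### 2.1 A COMMON FORM FOR THE LIKELIHOOD

Let $V$ be the disjoint union of a set $L_1$ of factors and a set $L_2$ of hidden variables. We consider

$$Z(u)=\sum_{x\in\{0,1\}^{L_2}}\exp\Big(\sum_{j\in L_2}u_jx_j+\tfrac12x^TQx+\sum_{i\in L_1}\phi_i\big(u_i+(Wx)_i\big)\Big),\qquad J=\begin{pmatrix}0&W\\W^T&Q\end{pmatrix}, \tag{2}$$

where $Q$ is symmetric and each $\phi_i$ is smooth on an open interval $X_i$. We make four assumptions.

- **(A1)** $|J_{vw}|\le\epsilon$ for all $v,w\in V$, and $\sum_wJ_{vw}^2\le\epsilon$ for all $v$.
- **(A2)** $Q\preceq4(1-\gamma)I$, where $0<\gamma\le1$.
- **(A3)** On $X_i$ we have $|\phi_i'|\le1$, $-1\le\phi_i''<0$, and $|\phi_i^{(q+2)}|\le4\,q!\,|\phi_i''|$ for all $q\ge0$.
- **(A4)** $u_i+(Wx)_i\pm1\in X_i$ for all $i\in L_1$ and $x\in[0,1]^{L_2}$.

Constants in the analysis of (2) depend only on $\gamma$. For $j\in L_2$ set $\phi_j=s$ and $X_j=\mathbb R$, and write $X=\prod_vX_v$.

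The last inequality in (A3) also holds for $s$. Indeed $s''(z)=1/(4\cosh^2(z/2))$, and for real $z$ and complex $|w|\le1$,

$$|\cosh((z+w)/2)|\ge e^{-1/2}\cos(\tfrac12)\cosh(z/2)\ge\tfrac12\cosh(z/2),$$

so Cauchy's estimate applies.

For a sigmoid network, take $L_1$ to be a copy of the set of nodes, with $\phi_i=-s$, $X_i=\mathbb R$ and $W_{ij}=\theta_{ij}$. Inserting the evidence into (1) expresses $P$ as an explicit constant times $Z(u)$. Then (A1) holds with $2\epsilon$, and (A3) and (A4) hold as well. We deal with (A2) in section 2.4.

### 2.2 CORRECTIONS TO THE UPPER BOUND

For $\zeta\in X$ put $d_v=|\phi_v''(\zeta_v)|$, $D=\mathrm{diag}(d_v)$ and $\tilde J=D^{1/2}JD^{1/2}$. Let $\Sigma$ be diagonal, with entries $-1$ on $L_1$ and $+1$ on $L_2$. Thus $\Phi=\Sigma D$ has diagonal entries $\phi_v''(\zeta_v)$.

The blocks containing $W$ cancel in the symmetric part of $I-\Sigma\tilde J$, which is why the norm of $W$ will not matter. Since $d_j\le1/4$ on $L_2$, (A2) shows that this symmetric part is at least $\gamma I$. Hence $\det(I-\Phi J)>0$, and $R=(\Sigma-\tilde J)^{-1}$ has norm at most $1/\gamma$. Define the symmetric matrix

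$$G=J(I-\Phi J)^{-1}=J+JD^{1/2}RD^{1/2}J.$$

We have $GD^{1/2}=JD^{1/2}R\Sigma$ and $D^{1/2}GD^{1/2}=\Sigma R\Sigma-\Sigma$. With $b=2/\gamma$, these formulas and (A1) give

$$|G_{vw}|\le b\epsilon,\qquad \sum_wG_{vw}^2d_w\le b^2\epsilon,\qquad\|D^{1/2}GD^{1/2}\|\le b. \tag{3}$$

Graphs below may have loops and multiple edges, and their automorphisms act on half-edges. The *rank* of a connected graph with $p$ vertices and $e$ edges is $e-p+1$. Put

$$\Gamma_0=\sum_v\phi_v(\zeta_v),\qquad\Gamma_1=-\tfrac12\log\det(I-\Phi J),$$

and for $\ell\ge2$ put

$$\Gamma_\ell=\sum_F\frac1{|\mathrm{Aut}\,F|}\sum_{(v_x)}\ \prod_{\text{vertices }x}\phi_{v_x}^{(\deg x)}(\zeta_{v_x})\prod_{\text{edges }xy}G_{v_xv_y}. \tag{4}$$

Here $F$ ranges over the finitely many connected bridgeless graphs of rank $\ell$ with all degrees at least 3. The inner sum gives each vertex $x$ a label $v_x\in V$.

For $j\in L_2$, let $\delta_j$ denote the derivative at $\tau=0$ when $\phi_j$ is replaced by $s+\tau s''$, with $\zeta$ fixed. Appendix A proves the following estimates, none of which involves the size of $V$.

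**Lemma 2.** *There is a constant $C_1$ such that, with $\rho_\ell=(C_1\ell\epsilon)^\ell$, for all $\ell\ge1$ and $\zeta\in X$,*

$$|\partial_v\Gamma_\ell|\le\rho_\ell d_v,\qquad|\delta_j\Gamma_\ell|\le\rho_\ell d_j,\qquad\|D^{-1/2}\nabla^2\Gamma_\ell\,D^{-1/2}\|\le\rho_\ell.$$

Fix $k$, set $\kappa=\gamma/(5C_1k\epsilon)$, and assume $\kappa\ge2$. Call $\Psi=\Gamma_0+\sum_{\ell=1}^kh_\ell\Gamma_\ell$ *tame* if its complex coefficients satisfy $|h_\ell|\le\kappa^\ell$. In that case $\sum_\ell|h_\ell|\rho_\ell\le\gamma/4$. Writing $m=\nabla\Psi$, we obtain for $j\in L_2$

$$\nabla^2\Psi=D^{1/2}(\Sigma+E)D^{1/2},\quad\|E\|\le\frac\gamma4,\qquad|m_j-g(\zeta_j)|\le\frac{d_j}4,\qquad|\delta_j\Psi|\le2d_j. \tag{5}$$

Since $\|(\Sigma+E)^{-1}-\Sigma\|\le\gamma/3$, the matrix $R_E=((\Sigma+E)^{-1}-\tilde J)^{-1}$ exists, has norm at most $b$, and is a Lipschitz function of $E$. Consequently $I-J\nabla^2\Psi$ is invertible, and

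$$\chi:=\nabla^2\Psi\,(I-J\nabla^2\Psi)^{-1}=D^{1/2}R_ED^{1/2},\qquad(I-J\nabla^2\Psi)^{-1}=I+J\chi. \tag{6}$$

Our approximation of order $k$ uses $\Psi_k=\Gamma_0+\dots+\Gamma_{k-1}$. It is

$$\Lambda_k(u)=\Psi_k(\zeta)-\tfrac12m^TJm,\qquad\text{where}\quad m=\nabla\Psi_k(\zeta),\quad\zeta=u+Jm. \tag{7}$$

**Lemma 3.** *For every real tame $\Psi$, the equation $\zeta=u+J\nabla\Psi(\zeta)$ has exactly one solution in $X$. The function $\Lambda_k$ is smooth, with $\nabla\Lambda_k=m$ and $\nabla^2\Lambda_k=\chi$. It can be computed in time $(2k|V|)^{O(k)}$ times a polynomial in the number of digits required.*

The proof is in appendix B.

When $Q=0$, $\Lambda_1$ is the logarithm of the optimized upper bound of Jaakkola and Jordan. Their bound replaces each concave $\phi_i$ by a tangent line and sums (2) exactly. With the tangent at $\zeta_i$, of slope $m_i$, the logarithm of the result is

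$$\sum_{i\in L_1}\big[\phi_i(\zeta_i)+m_i(u_i-\zeta_i)\big]+\sum_{j\in L_2}s\Big(u_j+\sum_iW_{ij}m_i\Big).$$

This is convex in the slopes. Its stationarity condition and its stationary value are those in (7) with $k=1$.

### 2.3 ELIMINATING THE HIDDEN NODES

Suppose that $m$ and $\chi$ are formed from the formal power series $\Psi=\sum_{\ell\ge0}h^\ell\Gamma_\ell$. Appendix C shows that for every $j\in L_2$ and $\zeta\in X$,

$$h\chi_{jj}-m_j(1-m_j)-(h-1)\,\delta_j\Psi=0. \tag{8}$$

At $h=1$ this would be the equation $f''=f'(1-f')$. The series need not converge, but we can truncate it.

**Lemma 4.** *For $j\in L_2$, the derivative $m_j=\partial_j\Lambda_k$ lies in $(0,1)$, and*

$$|\partial_j^2\Lambda_k-m_j(1-m_j)|\le\eta\,m_j(1-m_j),\qquad\eta=C_2\kappa^{-k}.$$

*Proof.* Fix $\zeta$, and let $T(h)$ be the left side of (8) formed from the polynomial $\sum_{\ell\le k}h^\ell\Gamma_\ell$. This polynomial is tame for $|h|\le\kappa$. By (5) and (6), $T$ is analytic on that disc and is $O(\kappa d_j)$ there. By (8) it has a zero of order at least $k+1$ at the origin. Schwarz's lemma gives $T(1)=O(\kappa^{-k}d_j)$.

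Now remove the term $\Gamma_k$. By Lemma 2 this changes $E$ by at most $\rho_k\le\kappa^{-k}$, and $m_j$ by at most $\kappa^{-k}d_j$. Since $\chi_{jj}=d_j(R_E)_{jj}$, the estimate $\chi_{jj}-m_j(1-m_j)=O(\kappa^{-k}d_j)$ also holds for $\Psi_k$. Finally, (5) gives $m_j\ge\frac34g(\zeta_j)$ and $1-m_j\ge\frac34(1-g(\zeta_j))$, so $d_j\le2m_j(1-m_j)$. ∎

**Proposition 5.** *There is a constant $C$, depending only on $\gamma$, such that (A1)–(A4) and $Ck\epsilon\le1$ imply*

$$|\log Z(u)-\Lambda_k(u)|\le|L_2|\,(Ck\epsilon)^k.$$

*Proof.* Choose $C$ so that $\kappa\ge2$ and $2\eta\le(Ck\epsilon)^k\le1$. We prove the bound $2\eta|L_2|$ by induction. If $L_2$ is empty, then $J=0$ and $\Lambda_k=\log Z$.

Otherwise choose $j\in L_2$, and mark with a superscript $\circ$ the model with $j$ deleted. Let $u^0$ be the restriction of $u$ to $V\setminus\{j\}$, and put $u^1_v=u_v+J_{vj}$. The smaller model satisfies (A1)–(A4) at both points, and

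$$Z(u)=Z^\circ(u^0)+e^{u_j+J_{jj}/2}Z^\circ(u^1). \tag{9}$$

Let $f(y)$ be $\Lambda_k$ as a function of $y=u_j$. We first show that

$$a_0:=\lim_{y\to-\infty}f(y)=\Lambda^\circ_k(u^0),\qquad a_1:=\lim_{y\to+\infty}(f(y)-y)=\Lambda^\circ_k(u^1)+\tfrac12J_{jj}. \tag{10}$$

As $y$ varies, the $L_2$ coordinates of $m$ stay in $[0,1]$, and the others stay bounded by (A3) and Lemma 2. Thus $\zeta_j\to\pm\infty$, while the other coordinates of $\zeta$ stay in a compact subset of their domain. It follows that $m_j$ tends to 0 or 1, and that $s^{(q)}(\zeta_j)\to0$ for $q\ge2$.

For $\ell\ge1$, $\Gamma_\ell$ and its gradient are continuous functions of the numbers $\phi_v^{(q)}(\zeta_v)$ with $q\ge2$. This remains true at $d_j=0$, where $R$ still exists. When all these numbers vanish for $v=j$, we obtain the corresponding quantities of the smaller model. Hence every limit point of $(\zeta_v)_{v\ne j}$ solves (7) for the smaller model, at $u^0$ or $u^1$ respectively. That solution is unique; call its gradient $m^\circ$.

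The first limit in (10) follows because $s(\zeta_j)\to0$. For the second, put $t=\sum_{v\ne j}J_{jv}m^\circ_v$ and note that

$$s(\zeta_j)-y\to J_{jj}+t,\qquad\tfrac12m^TJm\to\tfrac12J_{jj}+t+\tfrac12m^{\circ T}J^\circ m^\circ.$$

Next we integrate Lemma 4. The function $\log(f'/(1-f'))$ has derivative in $[\frac12,\frac32]$, so $f$ is strictly convex and $f'$ maps onto $(0,1)$. The conjugate $f^*(\mu)=\sup_y(\mu y-f(y))$ is continuous on $[0,1]$, with $f^*(0)=-a_0$ and $f^*(1)=-a_1$.

Let $H$ be the binary entropy, so that $-H''=1/(\mu(1-\mu))$. As $(f^*)''=1/f''$, Lemma 4 gives $|(f^*+H)''|\le-2\eta H''$. Comparison with the chord yields

$$|f^*(\mu)+H(\mu)+(1-\mu)a_0+\mu a_1|\le2\eta H(\mu)\le2\eta.$$

Taking conjugates again,

$$|f(y)-\log(e^{a_0}+e^{y+a_1})|\le2\eta.$$

The map $(a_0,a_1)\mapsto\log(e^{a_0}+e^{y+a_1})$ is 1-Lipschitz in the maximum norm. Together with (9), (10) and the induction hypothesis, this completes the proof. ∎

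### 2.4 NETWORKS OF ANY DEPTH

*Proof of Theorem 1.* We may assume $k\le N$, since otherwise we can enumerate. If $r=0$, then (A2) holds with $\gamma=1/4$, and Proposition 5 and Lemma 3 apply. Numerical errors are absorbed by enlarging $C$.

For $r\ge1$ we integrate over the large eigendirections on a grid, as in Koehler et al. (2022). Write $Q=Q'+UU^T$, where $U$ has $r$ columns and $UU^T$ is the spectral part of $Q$ above 3. Then $Q'\preceq3I$ and $Q'^2\preceq Q^2$. Also $0\preceq UU^T\preceq Q^2/3$, so the entries of $UU^T$ have magnitude at most $\epsilon/3$. The sum $Z'$ formed with $Q'$ therefore satisfies (A1) with $3\epsilon$ and (A2) with $\gamma=1/8$, even after $U$ is rounded.

Let $\varphi$ be the standard normal density. For $|a|\le N$ and an integer $B\ge1$, Poisson summation and the Gaussian tail bound give

$$\frac1B\sum_{y\in\mathbb Z/B,\ |y|\le N+B}\varphi(y)e^{ya}=e^{a^2/2}\big(1+O(e^{-B^2/2})\big).$$

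Apply this to each coordinate $a$ of $U^Tx$, with $B$ a large multiple of $kN$. It expresses $Z(u)$ as a positive combination of $N^{O(r)}$ sums $Z'(u+Uy)$, in which only the $L_2$ coordinates of $u$ are shifted. The relative error is at most $N^{-k}$. This is at most $\epsilon^k$, because $3<\|Q\|\le N\epsilon$. It remains to bound each $Z'$ by Proposition 5. ∎

For example, if all weights have magnitude at most $\tau/N$, then $r\le\tau^2/9$. For fixed $\tau$ we obtain any inverse-polynomial relative error in polynomial time, whatever the depth and the amount of evidence.

### 2.5 THE ERROR OF THE ORIGINAL UPPER BOUND

**Corollary 6.** *Assume (A1), (A3), (A4) and $Q=0$, with $\epsilon$ below a small absolute constant. Let $\tilde W_{ij}=\sqrt{d_i}\,W_{ij}\sqrt{d_j}$, evaluated at the optimum of the upper bound. Then*

$$\Lambda_1-\log Z=\tfrac12\log\det(I+\tilde W^T\tilde W)+O(|V|\epsilon^2).$$

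*Proof.* Let $\Lambda(h)$ be the value (7) for $\Psi=\Gamma_0+h\Gamma_1$, where $0\le h\le1$. Differentiating gives $\Lambda'(h)=\Gamma_1(\zeta(h))$ and $\Lambda''(h)=\nabla\Gamma_1^T(J+J\chi J)\nabla\Gamma_1$. With $A=(\Sigma+E)^{-1}$, the matrix $D^{1/2}(J+J\chi J)D^{1/2}=AR_EA-A$ has bounded norm. So Lemma 2 gives $\Lambda''=O(|V|\epsilon^2)$. Finally, $\Lambda'(0)=-\frac12\log\det(I+\tilde W^T\tilde W)$, and Proposition 5 applies to $\Lambda(1)=\Lambda_2$. ∎

## 3 NOISY-OR NETWORKS

In a two-level noisy-OR network the upper variables are independent, with priors in $(0,1)$. Each finding satisfies

$$P(S_i=0\mid\mathrm{pa}[i])=e^{-z_i},\qquad z_i=\theta_{i0}+\sum_j\theta_{ij}S_j,$$

where all parameters are nonnegative and $\theta_{i0}$ is the leak. Negative findings only alter the priors and contribute a known factor. We therefore place no condition on their weights.

### 3.1 BOUNDS FOR NETWORKS WITH A LEAK

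Suppose that every positive finding has $\theta_{i0}>0$. The *coupling* of the network is that of the relative weights $\theta_{ij}/\min(\theta_{i0},1)$ on the edges into positive findings.

**Theorem 7.** *Theorem 1 holds, with $r=0$, for two-level noisy-OR networks with coupling $\epsilon$.*

*Proof.* Let $L_1$ be the set of positive findings, and put $\lambda_i=\min(\theta_{i0},1)/8$. The likelihood is a constant times (2) with

$$Q=0,\qquad W_{ij}=\theta_{ij}/\lambda_i,\qquad\phi_i(\zeta)=\log(1-e^{-\lambda_i\zeta}),\qquad X_i=(4,\infty).$$

Then (A1) holds with $64\epsilon$, and (A4) holds because $u_i\ge8$ and $W\ge0$.

For (A3), we have $|\phi_i'|\le1/\zeta$ and $-\phi_i''=\lambda_i^2/(4\sinh^2(\lambda_i\zeta/2))\le1/\zeta^2$. The logarithmic derivative of $\sinh(\lambda_i\zeta/2)$ is at most $\lambda_i/2+1/\zeta$, which is less than $\log2$ for $\zeta\ge3$. Hence for $\zeta>4$ and complex $|w|\le1$,

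$$|\sinh(\lambda_i(\zeta+w)/2)|\ge\sinh(\lambda_i(\zeta-1)/2)\ge\tfrac12\sinh(\lambda_i\zeta/2).$$

Cauchy's estimate gives (A3). Now apply Proposition 5 and Lemma 3. ∎

### 3.2 BOUNDS WITHOUT A LEAK

Missing leaks and strong links can also be handled, provided each link supplies a small share of the input to its finding. Assume $P>0$. Let $\mathbb E$ denote expectation under the product distribution of the upper variables given all evidence except the positive findings, and put $\bar z_i=\mathbb Ez_i$.

**Corollary 8.** *Fix $\delta,a>0$. Suppose that the numbers $\theta_{ij}/\bar z_i$, on the edges into positive findings, have coupling $N^{-\delta}$. Then an interval of length $N^{-a}$ containing $\log P$ can be computed in deterministic polynomial time.*

*Proof.* We may assume that $N$ is large. Let $A=(a+2)\log N$, and let $t_i\ge0$ be the least integer with $2^{t_i}\bar z_i\ge A$. Since $\bar z_i$ is at least some positive input parameter, $t_i$ is polynomial in the input length. We use the product formula of Jaakkola and Jordan (1996, appendix C), which follows by iterating $1-e^{-z}=g(z)(1-e^{-2z})$:

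$$1-e^{-z_i}=(1-e^{-2^{t_i}z_i})\prod_{0\le t<t_i}g(2^tz_i).$$

The number $P'=\mathbb E\prod_i\prod_{t<t_i}g(2^tz_i)$ is the likelihood of a two-level sigmoid network with coupling $2A^2N^{-\delta}$. All factors in the formula are increasing in the $S_j$. Harris's inequality and Hoeffding's lemma therefore give

$$1\ \ge\ \frac{\mathbb E\prod_i(1-e^{-z_i})}{P'}\ \ge\ 1-\sum_i\mathbb Ee^{-Az_i/\bar z_i}\ \ge\ 1-Ne^{-A+A^2N^{-\delta}/8}\ \ge\ 1-2N^{-a-1}.$$

Apply Theorem 1 to $P'$ with a constant $k>(a+2)/\delta$. ∎

## 4 A LIMIT ON THE ACCURACY OF EFFICIENT BOUNDS

The exponentially small error left by the expansion cannot be removed by any efficient method, unless P = NP.

**Theorem 9.** *There are absolute constants $c,C>0$ such that the following problems are NP-hard, both for two-level sigmoid networks and for two-level noisy-OR networks.*

*(i) For any fixed $\epsilon\in(0,1]$, estimating $\log P$ to within $Ne^{-C/\epsilon}$ in networks with coupling $\epsilon$.*

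*(ii) Estimating $\log P$ to within $N^c$ in networks with coupling $C/\log N$.*

A sum of many signs lies on a lattice, and Gaussian smoothing leaves an exponentially small periodic trace of that lattice. The same effect underlies the smoothing parameter of Micciancio and Regev (2007). We amplify this trace until it encodes set splitting, a problem that Charikar et al. (2011) used to prove hardness of discrepancy.

*Proof.* An instance of set splitting has $\nu$ variables $\sigma_a=\pm1$ and a family of four-element sets. Each variable belongs to between one and three sets. A set is satisfied if its variables sum to zero. For some $\delta_0>0$, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates at least a fraction $\delta_0$ of the sets (Spielman & Zhang, 2022, Lemma 3.2, building on Guruswami, 2004). Define

$$A(y)=|y|^2+\sum_{\text{sets }S}\Big(\sum_{a\in S}y_a\Big)^2,\qquad y\in\mathbb R^\nu.$$

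Given $\beta\in(0,1]$, put $\delta=\delta_0/2$, $\omega=e^{-\pi^2/(2\beta)}$ and $\alpha=\delta\omega/13$. Let $M$ be the least odd integer above $C_3/(\alpha\beta)$, where $C_3$ is a large constant, and let $B=M^3$.

For $a\le\nu$ and $l\le B$, let $Y_{al}$ and $Y'_{al}$ each be a sum of $M$ uniform signs, with all signs independent. A bar denotes the average over $l$. Set

$$\mathcal E=\frac\beta{2B}\sum_{a,l,l'}(Y_{al}+Y'_{al'})^2+\alpha B\,A(\bar Y),\qquad Z_0=\mathbb Ee^{-\mathcal E}. \tag{11}$$

Appendix D shows that the values of $\log Z_0$ in the two cases are separated by a computable interval of length $8\nu$.

We now realize $Z_0$ as a likelihood. Write each sign as $2x_j-1$. Up to an affine function of $x$, the energy $\mathcal E$ is a sum of at most $\nu(B^2+2)$ squares $(w\cdot x)^2$. The vectors $w$ are nonnegative and have $\|w\|_1\le M^{O(1)}$. For every $j$, they satisfy $\sum_ww_j^2\le2\beta+16\alpha/B\le3\beta$.

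Let $\psi(z)$ be $\log g(z)$ or $\log(1-e^{-z})$, according to the type of network, and let $c_0=-\psi''(1)\in(0,1)$. For each $w$, create $T$ positive findings with bias 1 and weights $\sqrt{2/(c_0T)}\,w$. As $\psi'''$ is bounded on $[1,\infty)$, their joint log-probability is

$$T\psi\big(1+\sqrt{2/(c_0T)}\;w\cdot x\big)=\text{affine}(x)-(w\cdot x)^2+O(\|w\|_1^3/\sqrt T).$$

Choose the prior log-odds of the $x_j$ so that the total linear term agrees with that of $-\mathcal E$. Take $\beta=c_0\epsilon/12$, and let $T$ be a sufficiently large fixed power of $M$.

The squared weights at each hidden node then sum to at most $\epsilon/2$. Each individual weight, and the sum of squares at each finding, is also at most $\epsilon/2$. After rounding the parameters to polynomially many digits, the coupling is at most $\epsilon$, and $\log P$ equals $\log Z_0$ plus a computable constant, to within $\nu$.

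An estimate of $\log P$ to within $\nu$ thus decides the instance. Since $N\le\nu M^{O(1)}\le\nu e^{C/\epsilon}$, this proves (i). For (ii), take $\epsilon=1/\log\nu$, so that $N=\nu^{O(1)}$. ∎

## 5 DISCUSSION AND FUTURE WORK

For two-level networks with small fixed coupling $\epsilon$, the least worst-case error per node attainable in deterministic polynomial time is $e^{-\Theta(1/\epsilon)}$, unless P = NP. The variational upper bound is the first term of a sequence that attains this rate. Its own error is $O(\epsilon)$ per node, and one determinant reduces this to $O(\epsilon^2)$.

We have not determined the constant in the exponent. The algorithms are costly beyond the first few orders, and we do not claim that networks such as QMR (Jaakkola & Jordan, 1999) satisfy our hypotheses. It also remains open whether coupling $c/\log N$ permits a polynomial-time deterministic scheme, and whether noisy-OR networks with more than two levels admit similar bounds.

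## A GRAPH SUMS

We prove Lemma 2. Write $\|\alpha\|_d^2=\sum_vd_v\alpha_v^2$. Let $F$ be a connected bridgeless graph with $p$ vertices, $e$ edges and rank $\ell$. Let $o,o'$ be two of its vertices, possibly equal. Give each vertex $x$ a weight function with $|c_x(v)|\le d_v$. We claim that

$$\Big|\sum_{(v_x)}\alpha_{v_o}\beta_{v_{o'}}\prod_xc_x(v_x)\prod_{xy}G_{v_xv_y}\Big|\le b^e\epsilon^\ell\,\|\alpha\|_d\|\beta\|_d. \tag{12}$$

As in Mingo and Speicher (2012), we write the sum as a product of operators. To gain the factor $\epsilon^\ell$ we use all three bounds in (3), together with an ordering of the edges of a kind going back to Itai and Rodeh (1988).

*Ordering the edges.* We list the edges between an initial marker, which touches $o$, and a final marker, which touches $o'$. The list is to have two properties:

- (a) every vertex is touched by at least two entries;
- (b) every edge has an endpoint touched by an earlier entry, and an endpoint touched by a later entry.

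Begin with the edges of a path from $o$ to $o'$, in order. Both properties hold for this subgraph. While edges remain, choose an unlisted edge at a vertex $x$ of the current subgraph. It lies on a cycle. Follow the cycle through this edge until it first returns to the subgraph, at a vertex $y$, possibly equal to $x$.

Reversing this path if necessary, assume that $x$ is first touched no later than $y$. Insert the edges of the path, in order, directly after the first entry touching $x$. By (a), some later entry touches $y$. Hence both properties are preserved.

*Evaluating the sum.* Say that a vertex is born at the first entry touching it and dies at the last. We pass along the list, keeping a function of the labels of the living vertices. We measure it in $L^2$, with weight $d_v$ for each label.

We start with $\alpha$ and finish by taking the inner product with $\beta$. At each edge we multiply by the corresponding entry of $G$. At the birth of $x$ we also multiply by $c_x/d$, which is a contraction. At its death we sum over its label with weight $d$.

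By (a) and (b), an edge has at most one birth and at most one death, and these concern different vertices. By (3), the operator at an edge has norm at most:

- $b\epsilon$ if neither event occurs, since it is a multiplication;
- $b\sqrt\epsilon$ if there is only a birth, by the second bound in (3);
- $b\sqrt\epsilon$ if there is only a death, this being the adjoint case;
- $b$ if both occur, by the third bound in (3).

There are $p-1$ births and $p-1$ deaths at edges. The product of the norms is therefore at most $b^e\epsilon^{e-p+1}$, which proves (12).

*Differentiating.* A variation $\dot\Phi$ produces the variations $\dot G=G\dot\Phi G$ and $\dot\Gamma_1=\frac12\mathrm{tr}(G\dot\Phi)$. So a directional derivative, or $\delta_j$, acts on a term of (4) in one of two ways. It either raises the order of the derivative at a vertex, or subdivides an edge by a new vertex. Applied to $\Gamma_1$, it gives one vertex with one loop. The resulting graphs are bridgeless and have rank $\ell$.

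For the Hessian in directions $\alpha,\beta$, apply (12) with $o,o'$ the affected vertices. For $\partial_v$ or $\delta_v$, take $o=o'$ and let $\alpha=\beta$ be the indicator of $v$, so that $\|\alpha\|_d\|\beta\|_d=d_v$. This settles $\ell=1$.

*Counting.* For $\ell\ge2$, a graph in (4) has $p\le2\ell-2$ and $e\le3\ell-3$. Differentiation produces at most $(5\ell)^2$ terms, each with at most $3\ell$ edges. By (A3) and its analogue for $s$, an original vertex of degree $q_x$ has weight at most $4\,q_x!\,d_v$. Each of the at most two new vertices has weight at most $8d_v$.

For fixed $p$ and $e$, counting degree sequences and pairings of half-edges gives

$$\sum_F\frac{\prod_xq_x!}{|\mathrm{Aut}\,F|}\le\frac1{p!}\binom{2e-1}{p-1}(2e-1)!!\le8^e\frac{e!}{p!}\le8^{3\ell}(3\ell)^{\ell-1}.$$

Multiplying these bounds and summing over $p$ gives at most $(C_1\ell\epsilon)^\ell$. ∎

## B THE VARIATIONAL EQUATION

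We prove Lemma 3.

*Existence.* By (5), the $L_2$ coordinates of $\nabla\Psi$ lie in $(0,1)$. The other coordinates are bounded. Consider the closed convex set of $\zeta$ whose $L_1$ part lies in $u_{L_1}+W[0,1]^{L_2}$. It is contained in $X$ by (A4), and $\zeta\mapsto u+J\nabla\Psi(\zeta)$ maps it into a bounded subset of itself. Brouwer's theorem gives a solution.

*Uniqueness.* Suppose two solutions differ by $\Delta$, and their gradients by $\mu$, so that $\Delta=J\mu$. Let $a$ be the average of $|D^{1/2}\Delta|^2$ along the segment between them. Integrating the Hessian in (5), and using $d_j\le1/4$ on $L_2$, we obtain

$$(1-\gamma/4)\,a\ \le\ \Delta^T\Sigma\mu\ =\ \mu_{L_2}^TQ\,\mu_{L_2}\ \le\ 4(1-\gamma)|\mu_{L_2}|^2\ \le\ (1-\gamma)(1+\gamma/4)^2a.$$

This forces $a=0$, and so $\Delta=0$.

*Derivatives.* By (6) and the implicit function theorem, $\zeta$ is smooth in $u$. From $d\zeta=du+J\,dm$ we get $d\Lambda_k=m\cdot du$ and $dm=\chi\,du$.

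*Computation.* Replace $J$ by $tJ$ for $0\le t\le1$. This preserves (A1)–(A4). At $t=0$ the solution is $u$, and for every $t$ it lies at distance at least 1 from the boundary of $X$. By (6), the inverse Jacobian of the equation has norm $O(|V|)$ throughout $[0,1]\times X$.

Put $K=(2k|V|)^{k}$. The gradient $\nabla\Psi_k$, and its first and second derivatives in $(t,\zeta)$, are sums of $K^{O(1)}$ products of entries of $J$, entries of $G$ and derivatives of the $\phi_v$. They are bounded by $K^{O(1)}$ and can be evaluated in $K^{O(1)}$ operations. Newton's method therefore converges quadratically within distance $K^{-O(1)}$ of the solution, and the solution moves with speed $K^{O(1)}$. So $K^{O(1)}$ equal steps in $t$, each followed by a Newton correction, reach $t=1$. Further iterations give the required digits. ∎

## C THE BINARY IDENTITY

We prove (8). Replace $J$ by $tJ$. For fixed $\zeta$, the coefficient of each power of $h$ in (8) is a rational function of $t$ with no pole in $[0,1]$. It thus suffices to prove the identity as a formal series in $t$. Define a formal series $\mathcal L$ by

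$$e^{\mathcal L(u)/h}=\exp\Big(\frac{ht}2\sum_{v,w}J_{vw}\partial_v\partial_w\Big)\,e^{\Gamma_0(u)/h}. \tag{13}$$

We use two standard facts about graph expansions (Etingof, 2024, chapter 3).

The first is that $\mathcal L(u)$ is the sum over *all* connected graphs of the terms in (4), evaluated at $u$, with $tJ$ in place of $G$ and with a factor $h^{\text{rank}}$. This follows from Leibniz's rule and the exponential formula.

The bridgeless graphs in this sum add up to $\Psi=\sum_\ell h^\ell\Gamma_\ell$. Indeed, the isolated vertex gives $\Gamma_0$, and the cycles give $h\sum_p\mathrm{tr}(t\Phi J)^p/(2p)=h\Gamma_1$. Every other bridgeless graph is a subdivision of a unique one with all degrees at least 3. Summing over the subdivisions of an edge gives $\sum_{p\geq0}tJ(t\Phi J)^p=G$.

The second fact is that for every variation $\delta$ of the functions $\phi_v$,

$$\delta\mathcal L(u)=(\delta\Psi)(\zeta),\qquad\zeta=u+tJ\nabla\mathcal L(u). \tag{14}$$

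To see this, note that the left side is a sum over connected graphs with a marked vertex. Such a graph consists of the maximal bridgeless piece containing the mark, with an unordered collection of connected graphs attached to it by bridges. An attachment at a vertex with label $v$ raises the order of the derivative there by one and contributes $(tJ\nabla\mathcal L)_v$. Taylor's formula sums the attachments to the stated shift of the argument.

The derivative $\partial_v$ is itself such a variation. Hence (14) gives $\nabla\mathcal L(u)=m(\zeta)$, and differentiating once more gives $\nabla^2\mathcal L(u)=\chi(\zeta)$.

For $j\in L_2$, the relation $s''=s'(1-s')$ gives

$$(h^2\partial_j^2-h\partial_j)\,e^{\Gamma_0/h}=(h-1)\,s''(u_j)\,e^{\Gamma_0/h}=(h-1)\,h\,\delta_je^{\Gamma_0/h}.$$

The operator in (13) commutes with $\partial_j$ and $\delta_j$. Applying it and dividing by $e^{\mathcal L/h}$ yields

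$$h\,\partial_j^2\mathcal L-\partial_j\mathcal L\,(1-\partial_j\mathcal L)=(h-1)\,\delta_j\mathcal L.$$

This is (8) evaluated at $\zeta=u+O(t)$. That substitution is formally invertible, so (8) holds identically. ∎

## D THE GAP IN THE REDUCTION

We use the notation of section 4.

*The quadratic form.* We have $A(y)\le13|y|^2$. A satisfying assignment $\sigma$ has $A(\sigma)=\nu$. In the other case, let $y^*$ be any vector of odd integers, and suppose $t$ of its coordinates have magnitude at least 3. Its signs violate at least $\delta_0\nu/4$ sets, and at most $3t$ of these contain a large coordinate. Each of the others contributes at least 4. Hence

$$A(y^*)\ge\nu+8t+4(\delta_0\nu/4-3t)_+\ge(1+\delta)\nu. \tag{15}$$

*One block.* Let $b(t)$ be the distribution of a sum $Y$ of $M$ uniform signs. Put

$$p(y)=\mathbb Ee^{-\beta(Y-y)^2/2},\qquad\vartheta(y)=\sum_{t\text{ odd}}e^{-\beta(t-y)^2/2}.$$

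By Poisson summation, $\vartheta(y)$ is proportional to $1+2\sum_{q\ge1}\omega^{q^2}\cos(\pi q(y-1))$. Let $\Delta(y)$ be the distance from $y$ to the odd integers. Since $1-\cos\pi\Delta\ge2\Delta^2$, we get $\vartheta(y)\le\vartheta(1)e^{-2\omega\Delta(y)^2}$.

The ratios of consecutive binomial coefficients give $b(1)(1-t^2/M)\le b(t)\le b(1)$ for odd $t$. Thus $p(y)\le b(1)\vartheta(y)$ and $p(1)\ge b(1)\vartheta(1)(1-O(1/(\beta M)))$. It follows that

$$\log p(y)\le\log p(1)-2\omega\Delta(y)^2+O\big(1/(\beta M)\big). \tag{16}$$

We shall also use the following identity, valid for every real $y_a$:

$$\frac1B\sum_{l,l'}(Y_{al}+Y'_{al'})^2=\sum_l(Y_{al}-y_a)^2+\sum_l(Y'_{al}+y_a)^2+2B(\bar Y_a-y_a)(\bar Y'_a+y_a). \tag{17}$$

Put $\mathcal F=B^{-1}\log Z_0-2\nu\log p(1)$.

*The satisfiable case.* Take $y=\sigma$ in (17), and absorb the first two sums into the distributions of the blocks. The blocks remain independent. Under the new law, $Y_{al}$ has mean $\mu\sigma_a$ and $Y'_{al}$ has mean $-\mu\sigma_a$. Here $\mu\ge0$ because $b$ is even, and $\mu\le1$ because $b(1+t)\le b(1-t)$ for $t\ge0$.

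The last term of (17) now has nonpositive expectation, and $A(\bar Y)$ has expectation at most $\nu+4\nu M^2/B$. Jensen's inequality gives

$$\mathcal F\ge-\alpha\nu(1+4/M). \tag{18}$$

*The unsatisfiable case.* Take $y=\bar Y$ in (17), and sum over its $(MB+1)^\nu$ possible values. This gives

$$Z_0\le\sum_ye^{-\alpha BA(y)}\prod_ap(y_a)^{2B}.$$

Let $y^*$ be a nearest vector of odd integers to $y$. We have $\sqrt{A(y^*)}\le\sqrt{A(y)}+\sqrt{13}\,|y-y^*|$. The Cauchy–Schwarz inequality and (15) then imply

$$\alpha A(y)+4\omega|y-y^*|^2\ge\frac{A(y^*)}{1/\alpha+13/(4\omega)}=\frac{\alpha A(y^*)}{1+\delta/4}\ge\alpha\nu(1+\delta/2).$$

By (16), therefore,

$$\mathcal F\le-\alpha\nu(1+\delta/2)+O\Big(\frac\nu{\beta M}+\frac{\nu\log M}B\Big). \tag{19}$$

When $C_3$ is large, the bounds (18) and (19) differ by at least $\delta\alpha\nu/4$. The corresponding gap in $\log Z_0$ is at least $\delta\alpha B\nu/4\ge8\nu$. ∎
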